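# Private Information Retrieval From Edge Caches Whose Files Use Different MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known protocols for private information retrieval (PIR) from coded caches rely on the files sharing one maximum distance separable (MDS) code, or on their codes being nested. We ask what is possible when each file has its own $(n,k)$ MDS code over $\mathrm{GF}(q)$. Without collusion, we prove that the worst-case capacity of $\mathrm{GF}(q)$-linear protocols is exactly $\frac{n-k}{k(n-k)+1}$. This is below $1/k$ for every $n$, whereas a common code allows $1-k/n$. With $T\le n-k$ colluding caches, the worst-case linear capacity lies between $\frac{n-T}{nk}$ and $\frac{n-T+1}{nk}$. The loss already occurs for a single Reed-Solomon code of length greater than $n$: if a large library caches its symbols in all possible orders, the noncolluding linear capacity is $(1+o(1))/k$ as $k$ grows. For typical codes over large fields, the loss is caused by linearity alone. We give a protocol, not linear over $\mathrm{GF}(q)$, whose rate approaches $1-k/n$ without collusion for any number of files. For Reed-Solomon codes with typical evaluation points, its rate approaches $1-(k+T-1)/n$ against $T$ colluding caches.

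## I. Introduction

Small-cell base stations (SBSs) can relieve the backhaul of a cellular network by caching MDS-coded files [1], [2]. Without privacy, the choice of MDS code is irrelevant, since any $k$ coded symbols of a stripe determine it. Each file can therefore be encoded, and its symbols distributed, independently of the others.

PIR, introduced by Chor *et al.* [3], hides the index of the requested file from the servers. For a common $(n,k)$ MDS code and no collusion, the capacity tends to $1-k/n$ as the library grows [4], and a linear protocol attains this limit [5]. For a common generalized Reed-Solomon (GRS) code, the rate $1-(k+T-1)/n$ is achievable against $T$ colluding servers [6]. Later work considered non-MDS codes [7] and the capacity under collusion [8]–[10]. In all these works one code is applied to every file. Joint encoding of the files [11], [12] is a different model, in which the storage is designed to help the retrieval.

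The closest work to ours is that of Kumar, Graell i Amat, Rosnes, and Senigagliesi [13], who brought PIR to edge caches and gave each file a code of its own. Their protocol cancels interference with the parity checks of a retrieval code built from the *sum* of the storage codes, and they require these codes to be nested. They also treat the assignment of code symbols to SBSs as arbitrary, which is harmless when all files use the same assignment. If the assignments differ, the sum of the codes can be the whole space, and no parity check is left. This raises the question of whether nesting is a need of one protocol or a need of PIR.

In this paper, we show that the answer depends on linearity over the field of the codes. We give linear protocols that work for arbitrary MDS codes (Theorem 1). We prove that in the worst case they are optimal for $T=1$, and within $1/(nk)$ of optimal for all $T$ (Theorem 2). We then show that, for large $k$, permuting the symbols of one Reed-Solomon (RS) code is asymptotically as harmful as the worst case (Theorem 3). Both converses hold for every file length, but they need a library large enough to contain every code of the family considered. Finally, for typical codes over large fields, a nonlinear protocol approaches the rates known for a common code (Theorem 4). For $T=1$, the ratio between the capacity and the linear capacity can thus be arbitrarily close to $(k(n-k)+1)/n$, which tends to $k$ as $n$ grows. We are not aware of earlier capacity results for files stored with different MDS codes of the same parameters.

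Several tools are borrowed. The proof of Theorem 2 uses a finite-difference form of an observation of Flanders [14]: at a point of maximal rank in a space of matrices, the whole space maps the kernel into the image. The proof of Theorem 3 splits off a subspace in the manner of Harder and Narasimhan [15]. Theorem 4 uses the monomial alignment of Cadambe and Jafar [16], which has been applied to node repair [17] and compute-and-forward [18]. Downloading traces or coarse quantizations of symbols comes from the repair of RS codes [19], [20].

*Notation:* We write $\mathbb F=\mathrm{GF}(q)$, $p$ for its characteristic, and $[n]=\{1,\ldots,n\}$. The $a$-th unit vector is $\boldsymbol\omega_a$. The columns of a matrix $\boldsymbol G$ are $\boldsymbol g_l$ and its entries are $g_{a,l}$. Entropy, mutual information, and expectation are $\mathsf H$, $\mathsf I$, and $\mathsf E$.

## II. System Model

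We follow the model of [13] with uniform content placement. The library consists of $F$ independent files $\boldsymbol X^{(f)}$, each uniform on $\mathbb F^{\beta\times k}$. The number of stripes $\beta$ may be chosen by the protocol.

### A. Content Placement

Every stripe of file $f$ is encoded with a publicly known $(N_{\mathsf{SBS}},k)$ MDS code over $\mathbb F$, and each SBS caches one symbol per stripe. The user is in range of $n$ SBSs. On these, the code of file $f$ has a $k\times n$ generator matrix $\boldsymbol G^{(f)}$, and SBS $l$ holds $\boldsymbol X^{(f)}\boldsymbol g^{(f)}_l\in\mathbb F^\beta$. No relation between the matrices $\boldsymbol G^{(f)}$ is assumed.

Let $\Omega$ be a set of MDS generator matrices. A library has *type* $(\Omega,\nu)$ if each matrix in $\Omega$ is used by exactly $\nu$ files and no other matrix is used.

One family is of special interest. Take an RS code whose set of evaluation points $\mathcal A\subseteq\mathbb F$ has size $N_{\mathsf{SBS}}$, and let each file assign its symbols to the SBSs in its own order. The user then sees matrices with columns $(1,t_l,\ldots,t_l^{k-1})^\top$, where $\boldsymbol t=(t_1,\ldots,t_n)$ has distinct entries in $\mathcal A$. We denote this family by $\Omega_{\mathcal A}$ and identify its members with the vectors $\boldsymbol t$. GRS weights play no role, as each SBS can divide them out.

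### B. Private Information Retrieval and Problem Formulation

To retrieve file $i$, the user sends a random query $\boldsymbol Q^{(l)}$ to each SBS $l\in[n]$, the queries being independent of the files. The response $\boldsymbol r^{(l)}$ is a function of the query and the cache, and its length is determined by the query. Throughout, $1\le T\le n-k$ and
$$m\triangleq n-T+1 .$$

**Definition 1.** A protocol is *$T$-private* if, for every set of $T$ SBSs, the joint distribution of their queries does not depend on $i$. It is *complete* if the queries and responses always determine $\boldsymbol X^{(i)}$. It is *linear* if each query is a matrix $\boldsymbol Q^{(l)}=(\boldsymbol Q^{(l)}_1,\ldots,\boldsymbol Q^{(l)}_F)$ over $\mathbb F$, with a possibly random number $d_l$ of rows, and
$$\boldsymbol r^{(l)}=\sum_{f}\boldsymbol Q^{(l)}_f\boldsymbol X^{(f)}\boldsymbol g^{(f)}_l .$$

Protocols that are linear over an extension of $\mathbb F$, such as that of [13], are linear in this sense. The *rate* of a $T$-private protocol is
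$$\rho=\frac{\frac1F\sum_i \mathsf I(\boldsymbol X^{(i)};\text{responses}\mid\text{queries})}{\text{expected number of bits downloaded from the SBSs}},$$
where the $i$-th term refers to a request for file $i$. For a complete protocol this is the usual PIR rate. We also allow incomplete protocols because in [13] a trusted macro base station (MBS) supplies whatever is missing.

Let $\mathsf C$ be the supremum of $\rho$ over complete $T$-private protocols, and let $\mathsf C_{\mathsf{lin}}$ be the supremum over the linear ones. The *worst-case linear capacity* $\mathsf C^*_{\mathsf{lin}}(n,k,T)$ is the infimum of $\mathsf C_{\mathsf{lin}}$ over all fields and all libraries.

Removing files cannot decrease $\mathsf C_{\mathsf{lin}}$. An upper bound for type $(\Omega,\nu)$ therefore applies to $\mathsf C_{\mathsf{lin}}$ whenever each matrix in $\Omega$ is used at least $\nu$ times. If the files draw their codes independently and uniformly from $\Omega$, this happens with probability tending to one as $F\to\infty$.

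## III. Linear Private Information Retrieval Protocols

**Theorem 1.** *For every field and every library of $(n,k)$ MDS codes,*
$$\mathsf C_{\mathsf{lin}}\ge\frac{n-k}{k(n-k)+1}\quad\text{if }T=1,\qquad\qquad \mathsf C_{\mathsf{lin}}\ge\frac{n-T}{nk}\quad\text{for all }T .$$

The two parts are proved in the next two subsections. Every round of every protocol in this paper uses fresh randomness.

### A. The Noncolluding Case

Choose a parity-check matrix $\boldsymbol H^{(f)}$ for file $f$ whose first $n-k$ columns form the identity. The dual code is MDS, so column $n-k+1$ has no zero entry. Scale the rows to make it the all-one vector. For each $l\le n-k+1$, the column $\boldsymbol h^{(f)}_l$ now lies on a line that does not depend on $f$.

In one round, the user draws independent uniform vectors $\boldsymbol u^{(f)}\in\mathbb F^\beta$ and sends all of them to each SBS, except that SBS $l$ receives $\boldsymbol u^{(i)}+\boldsymbol\delta_l$ in place of $\boldsymbol u^{(i)}$. The fixed vectors $\boldsymbol\delta_l$ vanish outside a set $\mathcal J$ of $n-k$ SBSs. Each query is uniform, so the protocol is $1$-private.

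Let $y^{(f)}_l$ be the inner product of the vector that SBS $l$ receives for file $f$ with $\boldsymbol X^{(f)}\boldsymbol g_l^{(f)}$. The SBS returns
$$\sum_f y^{(f)}_l\boldsymbol h^{(f)}_l\in\mathbb F^{n-k}.$$
This takes one symbol if $l\le n-k+1$, and $n-k$ symbols for each of the other $k-1$ SBSs. The total is $k(n-k)+1$.

The vector $(y_l^{(f)})_l$ is a codeword of the code of file $f$, plus, when $f=i$, the vector $\boldsymbol o$ with entries $o_l=\langle\boldsymbol\delta_l,\boldsymbol X^{(i)}\boldsymbol g^{(i)}_l\rangle$. The responses therefore sum to $\boldsymbol H^{(i)}\boldsymbol o$. This determines $\boldsymbol o$, which is supported on $\mathcal J$. Hence the user obtains any one cached symbol of file $i$ from each SBS in $\mathcal J$.

Take $\beta=n-k$ and run $k$ rounds. In round $a$, fetch stripe $c$ from SBS $(a+c)\bmod n$. Every stripe is read at $k$ distinct SBSs, which proves the first part of Theorem 1.

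### B. The Colluding Case

Let $c=n-T\ge k$. We need matrices $\boldsymbol A_1,\ldots,\boldsymbol A_n$ of size $c\times k$, over a finite extension $\mathbb K$ of $\mathbb F$, such that the map
$$(\mathbb K^k)^{\mathcal M}\to\mathbb K^{c\times k},\qquad(\boldsymbol e_l)_{l\in\mathcal M}\mapsto\sum_{l\in\mathcal M}\boldsymbol A_l\boldsymbol e_l\,\boldsymbol g_l^{(f)\top}\tag{1}$$
is bijective for every file $f$ and every set $\mathcal M$ of $c$ SBSs.

They exist by a cyclic assignment argument, as in [10, Lem. III.2]. Fix $f$ and $\mathcal M$, and give the $j$-th SBS of $\mathcal M$ the matrix $(\boldsymbol\omega_j,\ldots,\boldsymbol\omega_{j+k-1})$, with indices modulo $c$. Then (1) splits into $c$ maps, each given by $k$ distinct columns of $\boldsymbol G^{(f)}$, and so it is bijective. The determinant of (1) is thus a nonzero polynomial in the entries of the $\boldsymbol A_l$. The product of these finitely many polynomials has a nonroot over a large enough $\mathbb K$.

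Group the stripes so that each file has $c$ stripes $\boldsymbol x_{f,s}\in\mathbb K^k$. In one round, the user fixes matrices $\boldsymbol Z_{f,s}\in\mathbb K^{c\times k}$ that are zero for $f\neq i$. Independently for each $(f,s)$, the user draws a uniform solution $(\boldsymbol e_{f,s,l})_{l\in[n]}$ of
$$\sum_{l=1}^n\boldsymbol A_l\boldsymbol e_{f,s,l}\,\boldsymbol g_l^{(f)\top}=\boldsymbol Z_{f,s}.$$
By (1), any values at $T$ SBSs extend to exactly one solution. The queries to any $T$ SBSs are therefore uniform.

SBS $l$ receives the vectors $\boldsymbol e_{f,s,l}$ and returns the $k$ symbols $\boldsymbol r^{(l)}=\sum_{f,s}\boldsymbol e_{f,s,l}\langle\boldsymbol g^{(f)}_l,\boldsymbol x_{f,s}\rangle$. Then
$$\sum_l\boldsymbol A_l\boldsymbol r^{(l)}=\sum_s\boldsymbol Z_{i,s}\boldsymbol x_{i,s},$$
which can be made any $c$ symbols of file $i$. A round costs $nk$ symbols, and $k$ rounds retrieve the file. This completes the proof of Theorem 1. ∎

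### C. Example

Let $n=4$, $k=2$, and $T=1$. A file cached with evaluation points $(t_1,t_2,t_3,t_4)$ has the normalized parity-check matrix
$$\begin{pmatrix}\frac{t_3-t_4}{t_4-t_1}&0&1&\frac{t_1-t_3}{t_4-t_1}\\[2pt]0&\frac{t_3-t_4}{t_4-t_2}&1&\frac{t_2-t_3}{t_4-t_2}\end{pmatrix}.$$
Only the direction of the last column depends on the file. The first three SBSs send one symbol each and the fourth sends two, so the rate is $2/5$. A common code would give $1/2$.

## IV. Rate Analysis: Linear Case

In this section we bound the rate of every $T$-private linear protocol, complete or not, for a library of type $(\Omega,\nu)$. The requested index $i$ is taken uniform on $[F]$.

### A. Reduction to a Problem on Subspaces

Given subspaces $W_1,\ldots,W_s$ of a space $W$, define the *excess* of $W_a$ as $\dim W_a-\dim\big(W_a\cap\sum_{b\ne a}W_b\big)$.

**Lemma 1.** *The excesses sum to at most $\dim W$.*

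*Proof:* The excess of $W_a$ is at most $\dim\sum_{b\le a}W_b-\dim\sum_{b<a}W_b$, and these differences telescope. ∎

Fix a set $\mathcal S$ of $T-1$ SBSs, and let $\mathcal L$ be the set of the other $m$ SBSs. Write $d_{\mathcal S}=\sum_{l\in\mathcal S}d_l$ and $d_{\mathcal L}=\sum_{l\in\mathcal L}d_l$. For $\boldsymbol G\in\Omega$, let $\boldsymbol Q^{(l)}_{\boldsymbol G}$ be the $d_l\times\beta\nu$ part of $\boldsymbol Q^{(l)}$ that belongs to the files using $\boldsymbol G$. Define
$$V_{\boldsymbol G}=\bigcap_{l\in\mathcal S}\ker\boldsymbol Q^{(l)}_{\boldsymbol G},\qquad E_{\boldsymbol G,l}=\boldsymbol Q^{(l)}_{\boldsymbol G}V_{\boldsymbol G}\subseteq\mathbb F^{d_l}\quad(l\in\mathcal L),$$
where $V_{\boldsymbol G}=\mathbb F^{\beta\nu}$ if $T=1$. These spaces depend only on the queries to $\mathcal S\cup\{l\}$. Privacy thus gives the following property.

**(P)** For each $l\in\mathcal L$, the family $\big(d_l,(E_{\boldsymbol G,l})_{\boldsymbol G\in\Omega}\big)$ is independent of $i$.

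Now fix $i$ and a realization of the queries. Let $U$ be the quotient of $\bigoplus_{l\in[n]}\mathbb F^{d_l}$ by the space of responses that occur when $\boldsymbol X^{(i)}=\boldsymbol 0$. Let $B_l:\mathbb F^{d_l}\to U$ be the natural maps, and set
$$\Gamma=\dim\sum_{l\in\mathcal L}B_lE_{\boldsymbol G^{(i)},l}.$$

**Lemma 2.**

*(a) If $\boldsymbol G\ne\boldsymbol G^{(i)}$ and $\boldsymbol v\in V_{\boldsymbol G}$, then $\sum_{l\in\mathcal L}\big(B_l\boldsymbol Q^{(l)}_{\boldsymbol G}\boldsymbol v\big)\otimes\boldsymbol g_l=0$ in $U\otimes\mathbb F^k$.*

*(b) If $\mathsf E\,\Gamma\le c\,\mathsf E\,d_{\mathcal L}$ for every choice of $\mathcal S$, then $\rho\le\frac mn\,c+\frac{k(T-1)}{n\nu}$.*

*Proof:* Let $\boldsymbol v\in V_{\boldsymbol G}$ and $\boldsymbol w\in\mathbb F^k$. Set the $\nu$ files using $\boldsymbol G$, stacked vertically, equal to $\boldsymbol v\boldsymbol w^\top$, and set all other files to zero. The SBSs in $\mathcal S$ respond with zero, so the image of the responses in $U$ is
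$$\sum_{l\in\mathcal L}\langle\boldsymbol w,\boldsymbol g_l\rangle\,B_l\boldsymbol Q^{(l)}_{\boldsymbol G}\boldsymbol v.\tag{2}$$
If $\boldsymbol G\neq\boldsymbol G^{(i)}$, then $\boldsymbol X^{(i)}=\boldsymbol 0$ and (2) vanishes for every $\boldsymbol w$. This proves (a).

The image of the responses in $U$ is a linear function of $\boldsymbol X^{(i)}$ alone. Its rank is the information, in $q$-ary symbols, that the responses give about $\boldsymbol X^{(i)}$. For each file $f$, let $\epsilon_f$ be the codimension in $\mathbb F^\beta$ of the projection of $V_{\boldsymbol G^{(f)}}$ to the coordinates of file $f$. Apply (2) with $\boldsymbol G=\boldsymbol G^{(i)}$. The values of $\boldsymbol X^{(i)}$ that arise span a subspace of codimension $k\epsilon_i$, and they are mapped into $\sum_{l\in\mathcal L}B_lE_{\boldsymbol G^{(i)},l}$. The rank is therefore at most $\Gamma+k\epsilon_i$.

Let $W_f\subseteq\mathbb F^{d_{\mathcal S}}$ be the column space of the stacked matrix $(\boldsymbol Q^{(l)}_f)_{l\in\mathcal S}$. Then $\epsilon_f$ is the excess of $W_f$ among the $\nu$ files with the same generator matrix. By Lemma 1, these $\nu$ excesses sum to at most $d_{\mathcal S}$. The queries to $\mathcal S$ are independent of $i$, so $\mathsf E\,\epsilon_i\le\mathsf E\,d_{\mathcal S}/\nu$.

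The expected information is thus at most $c\,\mathsf E\,d_{\mathcal L}+(k/\nu)\,\mathsf E\,d_{\mathcal S}$. Averaging over $\mathcal S$ gives (b). ∎

### B. Arbitrary MDS Codes

**Theorem 2.** *Let $\Omega$ be a set of MDS generator matrices that contains at least half of all $k\times n$ matrices over $\mathbb F$. Every $T$-private linear protocol for a library of type $(\Omega,\nu)$ satisfies*
$$\rho\le\frac mn\left(\frac{m-k}{k(m-k)+1}+\frac{4k}{q}\right)+\frac{k(T-1)}{n\nu}.$$

*Proof:* The idea is that privacy forces the queries for the requested file to be, almost entirely, combinations of the queries for files with neighboring codes.

For $a\in[k]$ and $l\in\mathcal L$, an *$(a,l)$-line* is a maximal subset of $\Omega$ whose members agree outside entry $(a,l)$. Attach to each $\boldsymbol G\in\Omega$ the space
$$W^{a,l}_{\boldsymbol G}=\{(\boldsymbol e,\,g_{a,l}\boldsymbol e):\boldsymbol e\in E_{\boldsymbol G,l}\}\subseteq\mathbb F^{2d_l},$$
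and let $\pi^{a,l}_{\boldsymbol G}$ be its excess among the spaces attached to its $(a,l)$-line. There are at most $q^{kn-1}$ such lines, so Lemma 1 gives $\sum_{\boldsymbol G}\pi_{\boldsymbol G}^{a,l}\le2d_lq^{kn-1}$. Since $\boldsymbol G^{(i)}$ is uniform on $\Omega$, property (P) yields
$$\mathsf E\,\pi^{a,l}_{\boldsymbol G^{(i)}}\le\frac4q\,\mathsf E\,d_l.\tag{3}$$

Fix $i$ and the queries, and write $\boldsymbol G=\boldsymbol G^{(i)}$. Let $E'_l$ consist of those $\boldsymbol e\in E_{\boldsymbol G,l}$ such that, for every $a$, the vector $(\boldsymbol e,g_{a,l}\boldsymbol e)$ lies in the sum of the spaces attached to the other members of the $(a,l)$-line of $\boldsymbol G$. The codimension of $E_l'$ in $E_{\boldsymbol G,l}$ is at most $\sum_a\pi^{a,l}_{\boldsymbol G}$. With $\mathcal R=\sum_{l\in\mathcal L}B_lE'_l$, we get
$$\Gamma\le\dim\mathcal R+\sum_{a,l}\pi^{a,l}_{\boldsymbol G}.\tag{4}$$

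Consider the map
$$\Phi:\bigoplus_{j\in\mathcal L}\mathbb F^{d_j}\to U\otimes\mathbb F^k,\qquad\Phi(\boldsymbol z)=\sum_{j\in\mathcal L}B_j\boldsymbol z_j\otimes\boldsymbol g_j .$$
Take $\boldsymbol e\in E'_l$ and $a\in[k]$. Let $\boldsymbol G_b$ run over the other members of the $(a,l)$-line of $\boldsymbol G$, and write their $(a,l)$ entries as $g_{a,l}+\xi_b$ with $\xi_b\neq0$. By the definition of $E'_l$, there are $\boldsymbol e_b\in E_{\boldsymbol G_b,l}$ with
$$\sum_b\boldsymbol e_b=\boldsymbol e,\qquad\sum_b\xi_b\boldsymbol e_b=\boldsymbol 0 .$$
Choose $\boldsymbol v_b\in V_{\boldsymbol G_b}$ with $\boldsymbol Q^{(l)}_{\boldsymbol G_b}\boldsymbol v_b=\boldsymbol e_b$, and set $\boldsymbol z^b=(\boldsymbol Q^{(j)}_{\boldsymbol G_b}\boldsymbol v_b)_{j\in\mathcal L}$. Lemma 2(a), applied to $\boldsymbol G_b$, gives $\Phi(\boldsymbol z^b)=-\xi_bB_l\boldsymbol e_b\otimes\boldsymbol\omega_a$. Hence
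$$\Phi\Big(\sum_b\boldsymbol z^b\Big)=0,\qquad\Phi\Big(-\sum_b\xi_b^{-1}\boldsymbol z^b\Big)=B_l\boldsymbol e\otimes\boldsymbol\omega_a.\tag{5}$$

The second identity holds for every $a$. It shows that the image of $\Phi$ contains $\mathcal R\otimes\mathbb F^k$, so $\operatorname{rank}\Phi\ge k\dim\mathcal R$.

The first identity shows that $\boldsymbol e$ is the $l$-th component of a vector in $\ker\Phi$. For each $\boldsymbol z\in\ker\Phi$, the $m$ vectors $B_j\boldsymbol z_j$ satisfy $k$ independent linear relations, so they span at most $m-k$ dimensions. Applying this to a basis of $\ker\Phi$ gives $\dim\mathcal R\le(m-k)\dim\ker\Phi$. Therefore
$$d_{\mathcal L}=\operatorname{rank}\Phi+\dim\ker\Phi\ge\Big(k+\frac1{m-k}\Big)\dim\mathcal R.$$
Combining this with (3), (4), and Lemma 2(b) completes the proof. ∎

At most a fraction $k\binom nk/q$ of the $k\times n$ matrices fail to be MDS, so a set $\Omega$ as in Theorem 2 exists for large $q$. Letting $q,\nu\to\infty$ and using Theorem 1, we obtain the following.

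**Corollary 1.** *For all $n>k$ and $1\le T\le n-k$,*
$$\mathsf C^*_{\mathsf{lin}}(n,k,1)=\frac{n-k}{k(n-k)+1},\qquad\qquad\frac{n-T}{nk}\le\mathsf C^*_{\mathsf{lin}}(n,k,T)<\frac{n-T+1}{nk}.$$

The first value equals $1-k/n$ only for $k=1$ and $k=n-1$. In these two cases all $(n,k)$ MDS codes agree up to scaling of the coordinates.

### C. One Reed-Solomon Code in Different Orders

The family $\Omega_{\mathcal A}$ is in general far too small for Theorem 2. For $k=2$, however, the same proof applies.

**Proposition 1.** *Let $k=2$. Every $T$-private linear protocol for a library of type $(\Omega_{\mathcal A},\nu)$ satisfies*
$$\rho\le\frac mn\left(\frac{m-2}{2m-3}+\frac{2}{N_{\mathsf{SBS}}-n+1}\right)+\frac{2(T-1)}{n\nu}.$$

*Proof:* Repeat the proof of Theorem 2 using only $a=2$. Every $(2,l)$-line has $N_{\mathsf{SBS}}-n+1$ members, so the factor $4/q$ in (3) becomes $2/(N_{\mathsf{SBS}}-n+1)$. The image of $\Phi$ contains $B_l\boldsymbol e\otimes\boldsymbol\omega_2$ by (5), and it contains $B_l\boldsymbol e\otimes\boldsymbol g_l$ by definition. Since $\boldsymbol\omega_2$ and $\boldsymbol g_l$ span $\mathbb F^2$, the image again contains $\mathcal R\otimes\mathbb F^2$. ∎

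For larger $k$, a column of an RS code cannot be moved along a line, and a different argument is needed.

**Theorem 3.** *Let $N_{\mathsf{SBS}}>n$. Take integers $1\le\lambda\le k$ and $1\le s<|\Omega_{\mathcal A}|$, and set $\eta=\prod_{a=\lambda+1}^{k}(\lambda/a)$. Every $T$-private linear protocol for a library of type $(\Omega_{\mathcal A},\nu)$ satisfies*
$$\rho\le\frac mn\left(\frac1\lambda+\frac1{s+1}+2s\eta\right)+\frac{k(T-1)}{n\nu}.$$
*For a suitable choice of $\lambda$ and $s$, the term in parentheses is $1/k+O\big(k^{-3/2}\sqrt{\log k}\big)$, uniformly in $n$, $q$, and $\mathcal A$.*

*Proof:* See the appendix. ∎

Together with Theorem 1, this shows that for $T=1$ a library containing every ordering has $\mathsf C_{\mathsf{lin}}=(1+o(1))/k$ as $k\to\infty$.

## V. Rate Analysis: Nonlinear Case

We now drop linearity over $\mathbb F$. Call $\boldsymbol t\in\mathbb F^w$ *$(P,\Delta)$-free* if the following holds: every integer polynomial that vanishes at $\boldsymbol t$, has coefficients of absolute value at most $P$, and has degree below $\Delta$ in each variable is zero modulo $p$.

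There are at most $(2P+1)^{\Delta^w}$ integer polynomials within these bounds. Each one that is nonzero modulo $p$ vanishes on at most a fraction $w\Delta/q$ of $\mathbb F^w$. For fixed $w$, $P$, and $\Delta$, all but a fraction $O(1/q)$ of the vectors are therefore free. Freeness passes to subvectors and permutations. In particular, if the evaluation vector of an RS code is free, then so is every member of $\Omega_{\mathcal A}$.

**Theorem 4.** *For all $n$, $k$, $T$, and $\varepsilon>0$, there exist $P$ and $\Delta$ such that, for every field and every number of files,*
$$\mathsf C\ge1-\frac{k+T-1}{n}-\varepsilon$$
*in each of the following cases.*

*(a) Every file uses an RS code whose evaluation vector $\boldsymbol t^{(f)}\in\mathbb F^n$ is $(P,\Delta)$-free.*

*(b) $T=1$, and every file uses an MDS generator matrix whose vector of entries $\boldsymbol t^{(f)}\in\mathbb F^{kn}$ is $(P,\Delta)$-free.*

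The next three subsections give the proof. Let $K=k+T-1$, and let $w$ be the length of $\boldsymbol t^{(f)}$. Let $\tilde{\boldsymbol G}(\boldsymbol x)$ be the $K\times n$ Vandermonde matrix in the variables $\boldsymbol x$ in case (a), and the $k\times n$ matrix of variables in case (b). Each $K\times K$ minor of $\tilde{\boldsymbol G}(\boldsymbol x)$ is a signed sum of $K!$ monomials, has degree at most $K$ in each variable, and is nonzero at every $\boldsymbol t^{(f)}$. Set $\Lambda=(K+1)!$ and $P=12\Lambda J$, where the integers $J>4$ and $\Delta$ are chosen at the end.

### A. Query Construction

The queries are those of the star-product protocol [6], with a separate query code for each file. In case (a), the query code of file $f$ is the $T$-dimensional RS code with evaluation vector $\boldsymbol t^{(f)}$. In case (b), it is the repetition code.

In one round, the user draws an independent uniform codeword of this code for each stripe of each file, and sends the $l$-th coordinates to SBS $l$. For file $i$, a fixed vector $\boldsymbol\delta_l\in\mathbb F^\beta$ is added, which is zero outside a set $\mathcal J$ of $n-K$ SBSs. Any $T$ queries are jointly uniform, so the protocol is $T$-private.

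Define $y^{(f)}_l$ and $o_l$ as in Section III-A. The vector $(y_l^{(f)})_l$ lies in the row space of $\tilde{\boldsymbol G}(\boldsymbol t^{(f)})$, apart from the added term $\boldsymbol o$ when $f=i$.

### B. Response Vectors

For every multi-index $\alpha\in\{0,\ldots,\Delta+K-1\}^w$, SBS $l$ computes
$$z_{l,\alpha}=\sum_f(\boldsymbol t^{(f)})^\alpha\,y^{(f)}_l .$$
Let $\operatorname{Tr}:\mathbb F\to\{0,\ldots,p-1\}$ be the trace to the prime field. The map $\tau(z)=\operatorname{Tr}(z)/p$ is additive with values in $\mathbb R/\mathbb Z$.

If $p\le P$, the SBS sends $\operatorname{Tr}(z_{l,\alpha})$, and the user knows $\tau(z_{l,\alpha})$ exactly. If $p>P$, it sends $\lfloor P\operatorname{Tr}(z_{l,\alpha})/p\rfloor$, and the user knows $\tau(z_{l,\alpha})$ to within $1/P$. A round costs $n(\Delta+K)^w\log_2\min(p,P)$ bits.

### C. Recovery

Fix $j\in\mathcal J$, and let $\mathcal J^c=[n]\setminus\mathcal J$. Cramer's rule gives signed minors $h_l(\boldsymbol x)=\sum_\gamma h_{l,\gamma}\boldsymbol x^\gamma$, for $l\in\mathcal J^c\cup\{j\}$, such that $\sum_lh_l(\boldsymbol x)\tilde{\boldsymbol g}_l(\boldsymbol x)=\boldsymbol 0$. This one identity holds for all files. Writing $\boldsymbol t=\boldsymbol t^{(i)}$, we get for every $\alpha\in\{0,\ldots,\Delta-1\}^w$
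$$\sum_{l,\gamma}h_{l,\gamma}\,z_{l,\alpha+\gamma}=\sum_f(\boldsymbol t^{(f)})^\alpha\sum_lh_l(\boldsymbol t^{(f)})\,y_l^{(f)}=\boldsymbol t^\alpha h_j(\boldsymbol t)\,o_j .$$
The $h_{l,\gamma}$ are integers whose absolute values sum to at most $\Lambda$. The user thus learns the $S=\Delta^w$ values $\tau(\boldsymbol t^\alpha h_j(\boldsymbol t)o_j)$, exactly if $p\le P$ and to within $\Lambda/P$ otherwise.

Call $o\in\mathbb F$ *small* if, for all $\alpha\in\{0,\ldots,\Delta-1\}^w$, the value $\tau(\boldsymbol t^\alpha o)$ is zero (when $p\le P$) or within $2\Lambda/P=1/(6J)$ of zero (when $p>P$).

**Lemma 3.** *The fraction of small elements is at most $\zeta$, where $\zeta=p^{-S}$ if $p\le P$ and $\zeta=(4/J)^S$ if $p>P$.*

*Proof:* Let $o$ be uniform. If $p\le P$, freeness makes the $S$ monomials $\boldsymbol t^\alpha$ linearly independent over $\mathrm{GF}(p)$. The traces $\operatorname{Tr}(\boldsymbol t^\alpha o)$ are then independent and uniform.

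If $p>P$, let $\psi(x)=\big|\sum_{a=0}^{J-1}e^{2\pi\sqrt{-1}\,ax}\big|^2$. For $x$ within $1/(6J)$ of zero, each summand has real part at least $1/2$, so $\psi(x)\ge J^2/4$. By orthogonality of characters, $\mathsf E\prod_\alpha\psi(\tau(\boldsymbol t^\alpha o))$ counts the pairs $\boldsymbol a,\boldsymbol a'\in\{0,\ldots,J-1\}^S$ with $\sum_\alpha(a_\alpha-a'_\alpha)\boldsymbol t^\alpha=0$. Freeness and $J<p$ force $\boldsymbol a=\boldsymbol a'$, so the count is $J^S$. Markov's inequality gives the bound $J^S/(J^2/4)^S$. ∎

Suppose the user wants the symbols $\boldsymbol v\in\mathbb F^b$ that SBS $j$ holds for a block of $b$ stripes of file $i$. Let $\ell=\lfloor b\log q/\log(1/\zeta)\rfloor+1$, so that $q^b\zeta^\ell<1$. By Lemma 3 and a union bound over uniformly drawn vectors, there exist $\boldsymbol c_1,\ldots,\boldsymbol c_\ell\in\mathbb F^b$ such that no nonzero $\boldsymbol u\in\mathbb F^b$ makes all the $\langle\boldsymbol c_r,\boldsymbol u\rangle$ small.

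Run $\ell$ rounds. In round $r$, let $\boldsymbol\delta_j$ equal $\boldsymbol c_r/h_j(\boldsymbol t)$ on the block and zero elsewhere. If $\boldsymbol v$ and $\boldsymbol v'$ are both consistent with the observations, then every $\langle\boldsymbol c_r,\boldsymbol v-\boldsymbol v'\rangle$ is small, so $\boldsymbol v=\boldsymbol v'$. Recovery is therefore error free. The same $\ell$ rounds serve all $j\in\mathcal J$ at once.

Take $n-K$ blocks and $k$ phases of $\ell$ rounds each. In phase $a$, fetch block $c$ from SBS $(a+c)\bmod n$. This retrieves the whole file. As $b\to\infty$, the rate tends to
$$\frac{n-K}{n}\cdot\frac{\log(1/\zeta)}{(\Delta+K)^w\log\min(p,P)}\ \ge\ \frac{n-K}{n}\left(\frac{\Delta}{\Delta+K}\right)^{w}\frac{\log(J/4)}{\log(12\Lambda J)}.$$
Choosing $\Delta$ and $J$ large proves Theorem 4. ∎

### D. Optimality Without Collusion

The converse of Banawan and Ulukus [4] does not need a common code. We repeat their argument for completeness.

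**Proposition 2.** *For $T=1$ and any library of $(n,k)$ MDS codes, $\mathsf C\le\big(\sum_{j=0}^{F-1}(k/n)^j\big)^{-1}$.*

*Proof:* Let $L$ be the file size in bits, and set $\phi_j=\sum_l\mathsf H(\boldsymbol r^{(l)}\mid\boldsymbol Q^{(l)},\boldsymbol X^{(1)},\ldots,\boldsymbol X^{(j)})$. By privacy, $\phi_j$ does not depend on the request. Let the request be file $j+1$, and let $\boldsymbol r$ and $\boldsymbol Q$ collect all responses and queries. Then
$$\phi_j\ge\mathsf H(\boldsymbol r\mid\boldsymbol Q,\boldsymbol X^{(1)},\ldots,\boldsymbol X^{(j)})=L+\mathsf H(\boldsymbol r\mid\boldsymbol Q,\boldsymbol X^{(1)},\ldots,\boldsymbol X^{(j+1)})\ge L+\frac kn\phi_{j+1}.$$
The last step holds because any $k$ responses are conditionally independent, and we average over the $k$-subsets. The expected download is at least $\phi_0$, and the claim follows by induction. ∎

**Corollary 2.** *Let $T=1$ and fix $n>k$ and $\varepsilon>0$. For every sufficiently large prime power $q$, there is a set $\Omega$, containing at least a fraction $1-\varepsilon$ of all $k\times n$ matrices, such that every library that uses exactly the matrices in $\Omega$ satisfies*
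$$\Big|\mathsf C_{\mathsf{lin}}-\frac{n-k}{k(n-k)+1}\Big|\le\varepsilon,\qquad\qquad\Big|\mathsf C-\Big(1-\frac kn\Big)\Big|\le\varepsilon .$$

*Proof:* Let $\Omega$ be the set of MDS matrices that are free in the sense of Theorem 4(b). Its density is $1-O(1/q)$. Apply Theorems 1, 2, and 4 and Proposition 2, noting that $F\ge|\Omega|\to\infty$. ∎

## VI. Weighted Communication Rate

The cost considered in [13] is $\mathsf R+\theta\mathsf D$. Here $\mathsf R$ and $\mathsf D$ are the average downloads from the trusted MBS and from the SBSs, normalized by the file size, and $\theta>0$ is a weight. Assume that all files are cached and equally popular, that $n$ SBSs are in range, and that all queries are sent in one step.

**Proposition 3.** *Suppose every $T$-private linear protocol for the library has rate at most $\bar\rho$. If the SBSs respond linearly, then $\mathsf R+\theta\mathsf D\ge\min(1,\theta/\bar\rho)$, however the MBS responds. Conversely, if a complete protocol of rate $\rho$ exists, the cost $\min(1,\theta/\rho)$ is achievable.*

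*Proof:* The MBS must send at least the entropy of $\boldsymbol X^{(i)}$ given the queries and responses of the SBSs. Hence $\mathsf R\ge\max(0,1-\bar\rho\,\mathsf D)$, and minimizing over $\mathsf D$ gives the bound. For achievability, use either the SBSs alone or the MBS alone. ∎

For $T=1$ and the libraries of Theorem 2, the optimal cost with linear responses therefore tends to $\min\{1,\theta(k+\frac1{n-k})\}$ as $q\to\infty$. In this limit the caches bring no gain once $\theta\ge1/k$, however many SBSs are in range. A common code allows the cost $\min\{1,\theta n/(n-k)\}$.

## VII. Numerical Results

Table I evaluates the bounds for $T=1$ and one RS code of length $N_{\mathsf{SBS}}=316$, the network size used in [13]. The last two columns refer to a library that contains every ordering. The first two upper bounds come from Proposition 1. The other two come from Theorem 3, with $(\lambda,s)=(6,146)$ and $(56,900)$.

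**Table I.** Rates for one RS code without collusion.

| $(n,k)$ | One common order, $1-k/n$ | All orders, linear, achievable | All orders, linear, upper bound |
|---|---|---|---|
| $(4,2)$ | 0.500 | 0.400 | 0.407 |
| $(8,2)$ | 0.750 | 0.461 | 0.469 |
| $(40,20)$ | 0.500 | 0.049 | 0.181 |
| $(200,100)$ | 0.500 | 0.0099 | 0.021 |

The upper bounds hold for every field and every choice of evaluation points. If the field is large enough and the evaluation points are free, Theorem 4 brings the same caches arbitrarily close to the rates for one common order.

## VIII. Conclusion

We studied PIR from caches in which the files do not share a code. In the worst case, linear protocols lose up to a factor of about $k$, and we determined their worst-case capacity exactly in the noncolluding case. For large $k$, a library that uses every ordering of one RS code suffers asymptotically the same loss. For typical codes over large fields, the noncolluding loss disappears once the SBSs may send traces or quantized symbols.

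Three questions remain open. For $T\ge2$, our bounds on the worst-case linear capacity differ by up to $1/(nk)$. Our converses use exponentially many files, and we do not know whether polynomially many suffice. Finally, Theorem 4 needs very large fields and excludes codes with short algebraic relations, so the worst-case capacity over all protocols is not determined here.

## Appendix: Proof of Theorem 3

We first show that a family of subspaces with no dense part admits few RS relations.

**Lemma 4.** *Let $Y_l$, $l\in\mathcal L$, be subspaces of a finite-dimensional space $\bar U$ such that*
$$\sum_{l\in\mathcal L}\dim(Y_l\cap W)\le\lambda\dim W\quad\text{for every subspace }W\subseteq\bar U.\tag{6}$$
*For $\boldsymbol t\in\Omega_{\mathcal A}$ and $a\ge0$, define*
$$N_a(\boldsymbol t)=\Big\{\boldsymbol y\in\bigoplus_{l\in\mathcal L}Y_l:\ \sum_lt_l^{\,b}y_l=0\ \text{ for }0\le b<a\Big\}.$$
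*Let $N_{a,l}(\boldsymbol t)$ be its projection to $Y_l$, and let $\sigma_a(\boldsymbol t)=\sum_l\dim N_{a,l}(\boldsymbol t)$. If $\boldsymbol t$ is uniform on $\Omega_{\mathcal A}$, then $\mathsf E\,\sigma_k\le\eta\sum_l\dim Y_l$.*

*Proof:* For $a\ge1$, let $\gamma_a=\dim N_{a-1}-\dim N_a$. We prove that
$$a\,\gamma_a\le\sigma_{a-1}\ \text{ for every }\boldsymbol t,\qquad\text{and}\qquad\mathsf E\,\sigma_a\le\lambda\,\mathsf E\,\gamma_a.\tag{7}$$
These give $\mathsf E\,\sigma_a\le(\lambda/a)\,\mathsf E\,\sigma_{a-1}$. Applying this for $a=\lambda+1,\ldots,k$, starting from $\sigma_\lambda\le\sum_l\dim Y_l$, proves the lemma.

For the first inequality, let $Y'=\bigoplus_lN_{a-1,l}$, which has dimension $\sigma_{a-1}$. For $1\le b\le a$, the map $\boldsymbol y\mapsto\sum_lt_l^{b-1}y_l$ on $Y'\cap N_{b-1}$ has kernel $Y'\cap N_b$. If $\boldsymbol y\in N_{a-1}$, then $(t_l^{a-b}y_l)_l$ lies in $Y'\cap N_{b-1}$ and is mapped to $\sum_lt_l^{a-1}y_l$. These images form a space of dimension $\gamma_a$. Each of the $a$ steps in the chain $Y'\supseteq Y'\cap N_1\supseteq\cdots\supseteq Y'\cap N_a$ thus lowers the dimension by at least $\gamma_a$.

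For the second inequality, draw $z$ uniformly from $\mathcal A\setminus\{t_1,\ldots,t_n\}$, which is nonempty because $N_{\mathsf{SBS}}>n$. Let $W$ be the image of the map
$$N_{a-1}(\boldsymbol t)\to\bar U,\qquad\boldsymbol y\mapsto\sum_j\frac{y_j}{t_j-z}.\tag{8}$$
The kernel of (8) contains $\{((t_j-z)y_j)_j:\boldsymbol y\in N_a(\boldsymbol t)\}$, a space of dimension $\dim N_a(\boldsymbol t)$. Hence $\dim W\le\gamma_a(\boldsymbol t)$.

Let $\boldsymbol t^{l\to z}$ be $\boldsymbol t$ with $t_l$ replaced by $z$, and take $\boldsymbol y\in N_a(\boldsymbol t^{l\to z})$. Define $y'_j=(t_j-z)y_j$ for $j\ne l$, and $y'_l=0$. Then $\boldsymbol y'\in N_{a-1}(\boldsymbol t)$, and (8) maps it to $\sum_{j\ne l}y_j=-y_l$. Thus $N_{a,l}(\boldsymbol t^{l\to z})\subseteq Y_l\cap W$, and (6) gives
$$\sum_l\dim N_{a,l}(\boldsymbol t^{l\to z})\le\lambda\,\gamma_a(\boldsymbol t).$$
Each $\boldsymbol t^{l\to z}$ is uniform on $\Omega_{\mathcal A}$, so taking expectations proves (7). ∎

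We now prove the theorem, using the notation of Section IV-A. Fix $i$ and the queries. Choose a subspace $U_0\subseteq U$ that maximizes
$$\sum_{l\in\mathcal L}\dim(\operatorname{im}B_l\cap U_0)-\lambda\dim U_0 .$$
Comparison with the zero subspace gives $\dim U_0\le d_{\mathcal L}/\lambda$. Let $\bar U=U/U_0$, and let $Y_l$ be the image of $\operatorname{im}B_l$ in $\bar U$. If $W\subseteq\bar U$ has preimage $\tilde W\subseteq U$, then
$$\dim(Y_l\cap W)=\dim(\operatorname{im}B_l\cap\tilde W)-\dim(\operatorname{im}B_l\cap U_0).$$
The maximality of $U_0$ therefore gives (6).

Let $\boldsymbol t^{[0]}$ be the evaluation vector of file $i$. Draw distinct vectors $\boldsymbol t^{[1]},\ldots,\boldsymbol t^{[s]}$ uniformly from $\Omega_{\mathcal A}\setminus\{\boldsymbol t^{[0]}\}$, independently of the queries given $i$. Let $\pi_l$ be the excess of $E_{\boldsymbol t^{[0]},l}$ among $E_{\boldsymbol t^{[0]},l},\ldots,E_{\boldsymbol t^{[s]},l}$. For $b\ge1$, Lemma 2(a) shows that the image of $B_lE_{\boldsymbol t^{[b]},l}$ in $\bar U$ lies in $N_{k,l}(\boldsymbol t^{[b]})$. Consequently,
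$$\Gamma\le\dim U_0+\sum_{b=1}^s\sigma_k(\boldsymbol t^{[b]})+\sum_{l\in\mathcal L}\pi_l.\tag{9}$$

Given $i$ and the queries, each $\boldsymbol t^{[b]}$ with $b\ge1$ is uniform on all but one element of $\Omega_{\mathcal A}$. By Lemma 4, the conditional expectation of $\sigma_k(\boldsymbol t^{[b]})$ is at most $2\eta\,d_{\mathcal L}$.

The tuple $(\boldsymbol t^{[0]},\ldots,\boldsymbol t^{[s]})$ is exchangeable. By (P), it is independent of $\big(d_l,(E_{\boldsymbol t,l})_{\boldsymbol t}\big)$. Lemma 1 then gives $\mathsf E\,\pi_l\le\mathsf E\,d_l/(s+1)$.

Taking expectations in (9), we obtain
$$\mathsf E\,\Gamma\le\Big(\frac1\lambda+2s\eta+\frac1{s+1}\Big)\mathsf E\,d_{\mathcal L},$$
and Lemma 2(b) gives the stated bound.

For the last claim, let $k$ be large, and set $j=\lceil3\sqrt{k\ln k}\,\rceil$, $\lambda=k-j$, and $s=k^2$. This is allowed because $|\Omega_{\mathcal A}|\ge(k+1)!>k^2$. Then
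$$\eta=\prod_{b=1}^{j}\Big(1-\frac b{\lambda+b}\Big)\le e^{-j^2/(2k)}\le k^{-9/2}.$$
The term in parentheses is thus at most $1/(k-j)+3/k^2=1/k+O\big(k^{-3/2}\sqrt{\log k}\big)$. ∎

## References

[1] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[2] V. Bioglio, F. Gabry, and I. Land, "Optimizing MDS codes for caching at the edge," in *Proc. IEEE GLOBECOM*, 2015.

[3] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[4] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, 2018.

[5] R. Tajeddine, O. W. Gnilke, and S. El Rouayheb, "Private information retrieval from MDS coded data in distributed storage systems," arXiv:1602.01458.

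[6] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.

[7] S. Kumar, H.-Y. Lin, E. Rosnes, and A. Graell i Amat, "Achieving maximum distance separable private information retrieval capacity with linear codes," arXiv:1712.03898.

[8] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," arXiv:1701.07807.

[9] L. Holzbaur, R. Freij-Hollanti, J. Li, and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552.

[10] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[11] H. Sun and C. Tian, "Breaking the MDS-PIR capacity barrier via joint storage coding," *Information*, 2019.

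[12] J. Xu, L. Shi, P. Lan, and W. Fang, "Private information retrieval from joint systematic MDS-coded with non-colluding servers: Bounds and constructions," arXiv:2606.22802.

[13] S. Kumar, A. Graell i Amat, E. Rosnes, and L. Senigagliesi, "Private information retrieval from a cellular network with caching at the edge," arXiv:1809.00872.

[14] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.

[15] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.

[16] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[17] V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, "Asymptotic interference alignment for optimal repair of MDS codes in distributed storage," *IEEE Trans. Inf. Theory*, 2013.

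[18] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, 2012.

[19] V. Guruswami and M. Wootters, "Repairing Reed-Solomon codes," *IEEE Trans. Inf. Theory*, 2017.

[20] R. Con and I. Tamo, "Nonlinear repair of Reed-Solomon codes," arXiv:2104.01652.
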